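\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.8cm,bottom=2.8cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ccl}{C^m_{\mathrm{cl}}}

\title{A Change of Variable Gives Fourier Residual Networks\\
Spectral Accuracy for Discontinuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\hrule
\bigskip

\begin{abstract}
We give a short, self-contained proof of the theorem of Davis, Motamed and Runborg that
Fourier residual networks approximate a piecewise-$C^m$ function with a jump to accuracy
$\mathcal{O}(2^{-L/2}+W^{-m+1/2})$ in $L^2$, with bounded coefficients and with frequencies
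independent of the target. Here $L$ measures depth and $W$ measures width. After a change of
variable that pulls its two pieces apart, the target is the restriction of a smooth periodic
function. The hidden layers approximate the change of variable, and the last layer is a
truncated Fourier series. The proof needs no trigonometric Hermite interpolation, no linear
systems, and no splitting into singular and smooth parts. It also covers several jumps, with
frequencies that do not depend on their locations.
\end{abstract}

\bigskip
\hrule

\section{Introduction}
\label{sec:intro}

A single jump destroys the fast convergence of a Fourier series, however smooth the function
is elsewhere \cite{GottliebShu}. Davis, Motamed and Runborg \cite{DMR} showed that composing
Fourier sums restores it. By their main theorem \cite[Theorem~3]{DMR}, a function with $m$
continuous derivatives on each side of a jump is approximated with $L^2$-error
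$\mathcal{O}(2^{-L/2}+W^{-m+1/2})$ by a Fourier residual network with $L$ layers of width at
most two, followed by one layer of width $W+4(m+1)$. In this paper we prove that theorem in
full by a simpler argument.

To see what is simplified, we recall the proof in \cite{DMR}, which is the only earlier one we
know. A fixed-point iteration first approximates the sign function, and with it the map
\[
z(x)=\sgn(x)+\sin(x).
\]
The target $f$ is then split into three parts. The first has the form $z+H(z)$, with $H$ a
trigonometric polynomial, and has the same one-sided derivatives as $f$ at the jump. Finding
$H$ takes a recursion for the higher derivatives of a composition, the inversion of two
triangular systems, and Delvos's theorem on trigonometric Hermite interpolation
\cite{Delvos}. The second part corrects the derivatives at the endpoints $\pm1$, by another
application of Delvos's theorem. The third is smooth and periodic, and is expanded in a
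Fourier series.

Our observation is that no splitting is needed. The map $z$ sends the two sides of the jump to
intervals at a positive distance from each other. As a function of $z$, the target therefore has
no jump to remove, and the gap can be filled in with a cutoff. This gives the exact identity
\begin{equation}\label{eq:idea}
f=z+g(z), \qquad \text{with $g$ periodic and of class $C^m$.}
\end{equation}
The right-hand side already has the form of a residual layer. We replace $z$ by its network
approximation and $g$ by a partial Fourier sum, and the triangle inequality ends the proof.
One cutoff argument deals with the jump and the endpoints together. Beyond calculus, we use only
Bessel's inequality and the fact that a continuous periodic function is determined by its
Fourier coefficients.

The ingredients have precedents. The map $z$, the iteration for the sign function and its error
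bound are due to \cite{DMR}; we reprove the bound in a few lines. Shifting the pieces of a
function apart before approximating it is the idea of the S-Gibbs map of De Marchi, Marchetti,
Perracchione and Poggiali \cite{FakeNodes}, introduced for polynomial interpolation. Hu, Lin
and Lai \cite{HuLinLai} separate the pieces by giving a neural network an extra input that labels
them. In both works the discontinuous map is supplied exactly, whereas here the network has to
compute it. Continuing a function to a larger period by a cutoff is a classical form of Fourier
extension \cite{Boyd}. Our contribution is to combine these ideas in \eqref{eq:idea} and to show
that this identity yields the whole theorem.

Section~\ref{sec:FNs} fixes the architecture, and Section~\ref{sec:step} treats the sign
function. The theorem is proved in Section~\ref{sec:general}. Section~\ref{sec:several}, on
which that proof does not depend, applies the same argument to several jumps and so answers a
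question raised in \cite[Remark~3]{DMR}. We conclude in Section~\ref{sec:conclusions}.

\section{Fourier Residual Networks}
\label{sec:FNs}

We use the architecture of \cite{Kammonen}, in the form given in \cite{DMR}. A Fourier residual
network of depth $n$ is a function $f_n\colon\R\to\R$ produced by the recursion
\begin{align*}
f_1(x)&=\Re\sum_k c_{1,k}\,e^{i\omega_{1,k}x},\\
f_\ell(x)&=f_{\ell-1}(x)+\Re\sum_k c_{\ell,k}\,e^{i\omega_{\ell,k}x}
+\Re\sum_k c'_{\ell,k}\,e^{i\omega'_{\ell,k}f_{\ell-1}(x)},\qquad \ell=2,\dots,n.
\end{align*}
The sums are finite, the \emph{coefficients} $c_{\ell,k},c'_{\ell,k}$ are complex, and the
\emph{frequencies} $\omega_{\ell,k},\omega'_{\ell,k}$ are real. Each term of a sum is a
\emph{neuron}. For example, $\sin(\omega t)=\Re(-ie^{i\omega t})$ is one neuron, with a
coefficient of modulus one.

The \emph{width} of a layer is its total number of neurons, and all layers but the last are
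called \emph{hidden}. A layer can always be widened by adding neurons with zero coefficient and
zero frequency.

\section{Approximating the Sign Function}
\label{sec:step}

Following \cite{DMR}, let
\[
\phi(y)=y+\frac1\pi\sin(\pi y),\qquad
S_L(x)=\phi^{L-1}\Bigl(\sin\frac{\pi x}{2}\Bigr),\qquad L\ge1,
\]
where $\phi^n$ is the $n$-th iterate of $\phi$. Each application of $\phi$ is a residual layer
with one neuron, so $S_L$ is a network of depth $L$ and width one.

\begin{lemma}\label{lem:sign}
The function $\phi$ maps $[-1,1]$ into itself, and
\begin{equation}\label{eq:iterate}
|\sgn(y)-\phi^n(y)|\le(1-|y|)^{2^n},\qquad |y|\le1,\quad n\ge0.
\end{equation}
Consequently, $\|\sgn-S_L\|_{L^2(-1,1)}\le\sqrt2\cdot2^{-L/2}$.
\end{lemma}

\begin{proof}
For $0\le t\le1$ we have
\[
t(1-t)\le\frac1\pi\sin(\pi t)\le t.
\]
Indeed, by symmetry it suffices to check the lower bound for $t\le1/2$, and there
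$\frac1\pi\sin(\pi t)\ge t-\frac{\pi^2}{6}t^3\ge t-t^2$. Since
$1-\phi(1-t)=t-\frac1\pi\sin(\pi t)$, these bounds say that
\[
0\le1-\phi(y)\le(1-y)^2,\qquad 0\le y\le1.
\]
Thus $\phi$ maps $[0,1]$ into itself, and iterating gives \eqref{eq:iterate} for $y>0$. The claims
for $y\le0$ follow because $\phi$ is odd. Finally, for $|x|\le1$ the number $y=\sin(\pi x/2)$ has
the sign of $x$, and $|y|\ge|x|$ by concavity. Hence
\[
\|\sgn-S_L\|_{L^2(-1,1)}^2\le2\int_0^1(1-x)^{2^L}\,dx\le2\cdot2^{-L}.\qedhere
\]
\end{proof}

\section{Approximating Piecewise-Smooth Functions}
\label{sec:general}

We first consider functions whose smooth pieces are separated from each other, for which an
ordinary Fourier sum suffices. We then reduce a function with a jump to this case.

\paragraph{Notation.}
The parameters $m$, $L$ and $W$ are positive integers, and $\|\cdot\|_\infty$ is the supremum
norm on $\R$. The function class is that of \cite{DMR}.

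\begin{definition}
Let $U$ be a finite union of disjoint bounded open intervals. We write $\Ccl(U)$ for the set of
real-valued functions in $C^m(U)$ whose derivatives of orders $0,\dots,m$ have finite one-sided
limits at both ends of each interval.
\end{definition}

\subsection{Smooth functions on separated intervals}

\begin{lemma}\label{lem:fourier}
Let $U$ be a finite union of open intervals whose closures are pairwise disjoint and lie in
$(-2,2)$. Every $u\in\Ccl(U)$ extends to a real $4$-periodic function $g\in C^m(\R)$. Moreover,
there are complex numbers $a_k$ with $|a_k|\le2\|g\|_\infty$ such that, for every $W$,
\begin{equation}\label{eq:fourier}
G_W(y)=\Re\sum_{k=0}^{W-1}a_k\,e^{ik\pi y/2}
\qquad\text{satisfies}\qquad
\|g-G_W\|_\infty\le2\|g^{(m)}\|_\infty\,W^{-m+1/2}.
\end{equation}
\end{lemma}

\begin{proof}
For each interval $I$ of $U$, continue $u|_I$ past each end of $I$ by its one-sided Taylor
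polynomial of degree $m$. This gives a function $u_I\in C^m(\R)$. Since the closures are disjoint,
there are smooth cutoffs $\chi_I$, equal to one on $I$, with pairwise disjoint compact supports in
$(-2,2)$. The sum $\sum_I\chi_Iu_I$ equals $u$ on $U$ and vanishes near $\pm2$. Let $g$ be its
$4$-periodic extension from $[-2,2]$.

Let $\hat g_k=\frac14\int_{-2}^2g(y)e^{-ik\pi y/2}\,dy$. Integration by parts shows that
$g^{(m)}$ has the Fourier coefficients $(ik\pi/2)^m\hat g_k$, so
$\sum_kk^{2m}|\hat g_k|^2\le\|g^{(m)}\|_\infty^2$ by Bessel's inequality. The Cauchy--Schwarz
inequality and comparison with an integral now give
\[
\sum_{|k|\ge W}|\hat g_k|
\le\|g^{(m)}\|_\infty\Bigl(\sum_{|k|\ge W}k^{-2m}\Bigr)^{1/2}
\le2\|g^{(m)}\|_\infty\,W^{-m+1/2}.
\]
So the Fourier series converges uniformly, necessarily to $g$, and the partial sum
$G_W(y)=\sum_{|k|<W}\hat g_ke^{ik\pi y/2}$ obeys the error bound. As $g$ is real, $G_W$ has the
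stated form with $a_0=\hat g_0$ and $a_k=2\hat g_k$ for $k\ge1$.
\end{proof}

\subsection{Functions with a jump discontinuity}

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $f\in\Ccl((-1,1)\setminus\{0\})$. For all $L,W\ge1$ there is a Fourier residual
network $F$ of depth $L+1$, with hidden layers of width at most $2$ and a last layer of width
$W$, such that
\begin{equation}\label{eq:main}
\|f-F\|_{L^2(-1,1)}\le C_m\bigl(2^{-L/2}+W^{-m+1/2}\bigr).
\end{equation}
All coefficients of $F$ have modulus at most $D_m$. The constants $C_m$ and $D_m$ depend only on
$f$ and $m$, and the frequencies depend on neither $f$ nor $m$.
\end{theorem}

Adding $4(m+1)$ zero neurons to the last layer gives exactly the statement of
\cite[Theorem~3]{DMR}. The two consequences drawn there follow as well.

\begin{corollary}[Spectral convergence and complexity]
For $f$ as in Theorem~\ref{thm:main}, accuracy $\varepsilon\in(0,1/2)$ is reached with
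$L=\mathcal{O}(\log\varepsilon^{-1})$, $W=\mathcal{O}(\varepsilon^{-1/(m-1/2)})$ and coefficients
bounded independently of $\varepsilon$. If the hypothesis holds for every $m$, then for each
$p>0$ there are networks of the same shape with error $\mathcal{O}(2^{-L/2}+W^{-p})$.
\end{corollary}

\begin{proof}
For the first claim, make both terms on the right of \eqref{eq:main} at most $\varepsilon/2$.
For the second, take $m\ge p+1/2$.
\end{proof}

\medskip
\noindent
{\bf Proof of Theorem~\ref{thm:main}.}
The argument has three steps.

\smallskip
\noindent
\textbf{Step 1.} {\it Change of variable.}
The function $z(x)=\sgn(x)+\sin(x)$ maps $(-1,0)$ and $(0,1)$ bijectively onto
\[
I_-=(-1-\sin1,\,-1)\qquad\text{and}\qquad I_+=(1,\,1+\sin1).
\]
The closures of these intervals are disjoint and lie in $(-2,2)$. The inverse of $z$ on $I_\pm$ is
$y\mapsto\arcsin(y\mp1)$, which is smooth near the closure of $I_\pm$ because $\sin1<1$. Therefore
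\[
u(y)=f\bigl(\arcsin(y\mp1)\bigr)-y,\qquad y\in I_\pm,
\]
belongs to $\Ccl(I_-\cup I_+)$. Let $g$ and $G_W$ be given by Lemma~\ref{lem:fourier}. Then $g$
does not depend on $L$ or $W$, and
\begin{equation}\label{eq:factor}
f(x)=z(x)+g(z(x)),\qquad 0<|x|<1.
\end{equation}

\smallskip
\noindent
\textbf{Step 2.} {\it Construction of the network.}
Set
\begin{equation}\label{eq:network}
Z_L(x)=S_L(x)+\sin(x),\qquad F(x)=Z_L(x)+G_W(Z_L(x)).
\end{equation}
The network $Z_L$ is $S_L$ with the single neuron $\sin(x)$ added to layer $L$. It has depth $L$,
width at most two, coefficients of modulus at most one, and frequencies in $\{1,\pi/2,\pi\}$. By
\eqref{eq:fourier}, $F$ is obtained from $Z_L$ by one more residual layer, whose $W$ neurons have
the coefficients $a_k$ and the frequencies $k\pi/2$, $0\le k<W$. No frequency depends on $f$ or
$m$, and we may take $D_m=\max(1,2\|g\|_\infty)$.

\smallskip
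\noindent
\textbf{Step 3.} {\it Error estimate.}
Subtract \eqref{eq:network} from \eqref{eq:factor} and note that $z-Z_L=\sgn-S_L$. For
$0<|x|<1$ we obtain
\begin{align*}
|f-F|&\le|z-Z_L|+|g(z)-g(Z_L)|+|g(Z_L)-G_W(Z_L)|\\
&\le\bigl(1+\|g'\|_\infty\bigr)\,|\sgn-S_L|+2\|g^{(m)}\|_\infty\,W^{-m+1/2}.
\end{align*}
Taking $L^2$-norms and using Lemma~\ref{lem:sign} gives \eqref{eq:main} with
$C_m=\sqrt2\,\bigl(1+\|g'\|_\infty+2\|g^{(m)}\|_\infty\bigr)$.
\qed

\medskip

\begin{remark}\label{rem:rate}
The same network satisfies \eqref{eq:main} with $W^{-m}$ in place of $W^{-m+1/2}$. Since
$\phi'\ge0$, we have $Z_L'\ge\cos1>1/2$ on $[-1,1]$, and also $|Z_L|<2$ there. The substitution
$y=Z_L(x)$ and Parseval's identity therefore give, for the last term in Step~3,
\[
\int_{-1}^1|(g-G_W)(Z_L(x))|^2\,dx\le2\int_{-2}^2|g-G_W|^2\,dy
=8\sum_{|k|\ge W}|\hat g_k|^2\le8\|g^{(m)}\|_\infty^2\,W^{-2m}.
\]
\end{remark}

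\section{Generalization: Several Jump Discontinuities}
\label{sec:several}

It is left open in \cite[Remark~3]{DMR} whether, for a target with several jumps, the
frequencies can be chosen independently of where the jumps are. They can, and among the hidden
layers only the first has to change.

\begin{theorem}\label{thm:several}
Let $J\ge1$, let $-1<\xi_1<\dots<\xi_J<1$, and let
$f\in\Ccl((-1,1)\setminus\{\xi_1,\dots,\xi_J\})$ with $m\ge1$. Then the conclusions of
Theorem~\ref{thm:main} hold, except that the first layer has width at most
$\lfloor J/2\rfloor+2$ and the constants may also depend on the $\xi_j$. The frequencies are
determined by $J$, $L$ and $W$.
\end{theorem}

\begin{proof}
Let $P(x)=\prod_{j=1}^J\sin(x-\xi_j)$. By Euler's formula,
$P(x)=\sum_{k=0}^Jb_ke^{i(J-2k)x}$ with $\sum_k|b_k|\le1$. Taking real parts and merging opposite
frequencies, we see that $P$ is a layer of $\lfloor J/2\rfloor+1$ neurons, with frequencies
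$J,J-2,\dots$ and coefficients of modulus at most one.

On $[-1,1]$ we have $|P|\le1$ and $|x-\xi_j|<\pi$. The zeros of $P$ in this interval are thus the
points $\xi_j$, and they are simple. By compactness, $|P(x)|\ge c\min_j|x-\xi_j|$ there for some
$c>0$. Now \eqref{eq:iterate} and $1-t\le e^{-t}$ give
\begin{equation}\label{eq:several}
\|\sgn(P)-\phi^{L-1}(P)\|_{L^2(-1,1)}^2
\le\sum_{j=1}^J\int_\R e^{-c\,2^L|x-\xi_j|}\,dx=\frac{2J}{c}\,2^{-L}.
\end{equation}

Let $z(x)=\sgn(P(x))+\sin(x)$, and consider the images under $z$ of the $J+1$ intervals on which
$f$ is smooth. The closure of an image lies in $(0,2)$ if $P>0$ on the interval, and in $(-2,0)$
if $P<0$. Two intervals with the same sign are not adjacent, because $P$ changes sign at every
$\xi_j$. As the sine is strictly increasing on $[-1,1]$, their images have disjoint closures too.
On each image the inverse of $z$ is again $\arcsin(y\mp1)$. Steps~1--3 therefore apply with
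$\sgn(P)$ and $\phi^{L-1}(P)$ in place of $\sgn$ and $S_L$, and with \eqref{eq:several} as the
bound on their difference.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The approximation theorem of \cite{DMR} follows from the identity $f=z+g(z)$ and two elementary
estimates. Depth approximates the change of variable $z$, which is the same for all targets with
given jump locations. Width approximates the periodic function $g$, which carries everything else
about the target.

The locations of the jumps are assumed known, and the constants in Theorem~\ref{thm:several} may
deteriorate as the jumps approach each other. It would be useful to quantify this dependence, and
to learn whether training can find the change of variable from samples.

\end{document}
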